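# A Simpler Proof of Gaussian Isoperimetry Under $\ell_p$ Norms Using One Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Isoperimetric inequalities limit how robust an imperfect classifier can be. Prescott et al. (2021) proved such an inequality for non-spherical Gaussian measures and $\ell_p$-norms with $p\ge 2$. Their argument is a reduction to the classical Gaussian Isoperimetric Inequality, which it cites and which contains all of the difficulty. We prove the whole theorem, classical case included, in about a page. An adversary watches a Brownian path and pushes it toward a target set, paying from a fixed budget. For one explicit pushing rule, the chain rule shows that the budget is never exceeded, and Itô's formula shows that the sharp isoperimetric bound evolves as a martingale. The proof uses no symmetrization, functional inequality, Hessian estimate or boundary measure.

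## 1 Introduction

An adversary who may move inputs by $\epsilon$ succeeds exactly on the $\epsilon$-expansion of a classifier's error region. Lower bounds on the measure of expansions are therefore lower bounds on adversarial risk (Gilmer et al., 2018; Mahloujifar et al., 2019). For the standard Gaussian measure and Euclidean distance, the sharp bound is the Gaussian Isoperimetric Inequality (Sudakov & Tsirelson, 1974; Borell, 1975).

Prescott et al. (2021) extended this bound to any positive definite covariance and any $\ell_p$-norm with $p\geq 2$, and used it to motivate an estimator of concentration based on half spaces. Their extension is a linear change of variables followed by a comparison of norms. A complete proof of their theorem thus consists almost entirely of a proof of the classical inequality. The short proofs of that inequality are indirect: they establish some other inequality, and then recover expansions from it by limiting arguments.

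In this work, we bound the measure of the expansion directly, by writing down a perturbation that succeeds with the required probability.

**Contributions.** We give a self-contained proof of the theorem of Prescott et al. (2021) at full strength (Theorem 3.2). The new part is the proof of the classical case (Lemma 3.1), which rests on two exact identities for a pair of ordinary differential equations. Section 4 explains the construction, and Section 5 compares it with earlier proofs. The complete proof is in Appendices A.1 and A.2.

**Related Work.** The original proofs pass to a limit from isoperimetry on spheres, and Ehrhard (1983) gave a proof by symmetrization. Bobkov (1997) derived the result from a functional inequality, which he proved on the discrete cube. That inequality was then proved by semigroups (Bakry & Ledoux, 1996; Ledoux, 1998), by martingales (Capitaine et al., 1997; Barthe & Maurey, 2000) and by optimal control (Barthe & Ivanisvili, 2017). The semigroup and martingale arguments are the simplest earlier proofs we know. Other proofs go through noise stability (Mossel & Neeman, 2015; Eldan, 2015). With zero budget, our martingale reduces to the one studied by Eldan.

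The closest work concerns Ehrhard's inequality. Borell (2003) proved it by applying $\Phi^{-1}$ to solutions of the heat equation, and equation (3) below is his. Proving geometric inequalities by adding a drift to Brownian motion is also his method (Borell, 2000). Van Handel (2018) combined the two in a stochastic game. His game already contains a drift along the gradient of Borell's function, and its discount factor, evaluated at the saddle point, has the same form as our remaining budget. What we add is to use that factor as the strength of the drift. This bounds the displacement on every path and makes the second player unnecessary. We have not found this choice, or the resulting proof, in the literature.

The picture of an adversary who perturbs an input while it is being revealed comes from work on computational concentration (Etesami et al., 2020). The change of variables in Appendix A.2 is that of Prescott et al. (2021).

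**Notation.** We write $|x|=\|x\|_2$, and $\|S\|_p=\max_{\|x\|_p\le1}\|Sx\|_p$ for a matrix $S$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$, and $\Phi$ is the distribution function of $\gamma_1$, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$. Note that $\Phi''(y)=-y\,\Phi'(y)$. The $\epsilon$-expansion of a set $\mathcal E$ is
$$\mathcal E^{(\ell_p)}_\epsilon=\{x+h:\ x\in\mathcal E,\ \|h\|_p\le\epsilon\}.$$
The gradient $\nabla$ and the Laplacian $\Delta$ act on the space variable, and a dot denotes a time derivative. Throughout, $(W_t)_{0\le t\le1}$ is a standard Brownian motion in $\mathbb R^n$, so that $W_1\sim\gamma_n$.

## 2 Preliminaries

Beyond basic measure theory, we use two textbook facts. The first is the existence theorem for ordinary differential equations (Hartman, 1964, Chapter II).

**Fact 2.1 (Picard–Lindelöf).** *Let $F:[0,1)\times\mathbb R^m\to\mathbb R^m$ and its derivative in the second argument be continuous. For each initial value, $\dot z_t=F(t,z_t)$ has a unique maximal solution. If this solution is bounded, it is defined on all of $[0,1)$. The value $z_t$ depends only on the restriction of $F$ to $[0,t]\times\mathbb R^m$, and does so continuously under locally uniform convergence.*

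The second is the chain rule for Brownian motion (Revuz & Yor, 1999, Chapter IV).

**Fact 2.2 (Itô's Formula).** *Suppose $dX_t=b_t\,dt+C_t\,dW_t$ on $[0,1)$, where $b$ and $C$ are continuous and adapted. For smooth $G$,*
$$dG(t,X_t)=\Big(\partial_tG+b_t^\top\nabla G+\tfrac12\operatorname{tr}\big(C_tC_t^\top\nabla^2G\big)\Big)dt+\nabla G^\top C_t\,dW_t .$$
*If the $dt$ term vanishes and $G$ is bounded, then $G(t,X_t)$ is a bounded local martingale, hence a martingale, and its expectation is constant.*

## 3 The Generalized Gaussian Isoperimetric Inequality

We first state the classical inequality, which we need only for compact sets. It is proved in Appendix A.1.

**Lemma 3.1 (Gaussian Isoperimetric Inequality).** *Let $\mathcal A\subset\mathbb R^n$ be compact with $\gamma_n(\mathcal A)>0$. For every $r\ge0$,*
$$\gamma_n\big(\mathcal A_r^{(\ell_2)}\big)\ \ge\ \Phi\big(\Phi^{-1}(\gamma_n(\mathcal A))+r\big).$$

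The theorem of Prescott et al. (2021) follows in a few lines, given in Appendix A.2.

**Theorem 3.2 (Generalized Gaussian Isoperimetric Inequality).** *Let $\nu=\mathcal N(\theta,\Sigma)$ with $\theta\in\mathbb R^n$ and $\Sigma$ positive definite, and let $2\le p\le\infty$. Every measurable $\mathcal E\subseteq\mathbb R^n$ and every $\epsilon\ge0$ satisfy*
$$\nu\big(\mathcal E_\epsilon^{(\ell_p)}\big)\ \ge\ \Phi\Big(\Phi^{-1}\big(\nu(\mathcal E)\big)+\epsilon/\|\Sigma^{1/2}\|_p\Big).\tag{1}$$

**Remark 3.3.** The same proof applies to expansions in any norm $\|\cdot\|$, with $\|\Sigma^{1/2}\|_p$ replaced by $\sigma=\max_{|h|\le1}\|\Sigma^{1/2}h\|$. With this constant, the bound is attained by a half space for every $\Sigma$ and every norm (Appendix A.3). This sharper form is a standard consequence of Borell (1975).

## 4 Constructing the Perturbation Using a Budgeted Drift

This section explains where the proof comes from. The appendix does not rely on it.

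Reveal a Gaussian input gradually, as the endpoint of the path $W_t$. An adversary adds a perturbation $h_t$ and wants $W_t+h_t$ to end in $\mathcal A$. To guarantee $|h_t|\le r$, it suffices to keep $\int_0^t|\dot h_s|^2ds\le r^2$. So define the remaining budget $\rho_t$ by
$$\rho_t^2=r^2-\int_0^t|\dot h_s|^2ds.$$

Let $\Phi(u(t,x))$ be the probability of ending in $\mathcal A$ from position $x$ at time $t$ with no further pushing. Lemma 3.1 says that at time zero a budget of $r$ raises $\Phi(u)$ to $\Phi(u+r)$. This suggests following $\Phi(u+\rho_t)$ along the perturbed path. While $\rho_t>0$, its Itô drift is a perfect square:
$$-\frac{\Phi'(u+\rho_t)}{2\rho_t}\,\big|\dot h_t-\rho_t\nabla u\big|^2 .$$
The adversary therefore loses nothing by choosing $\dot h_t=\rho_t\nabla u$, that is, by pushing along the gradient in proportion to the remaining budget. As $t\to1$, the score $u$ tends to $-\infty$ away from $\mathcal A$, and the bounded term $\rho_t$ cannot compensate. So the martingale $\Phi(u+\rho_t)$ can keep its mean only if the adversary succeeds often enough.

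**Remark 4.1.** For the half space $\{x:x_1\ge-a\}$ we have $u=(x_1+a)/\sqrt{1-t}$, and the rule gives $\rho_t=r\sqrt{1-t}$ and $h_t=rt\,e_1$. In the extremal case, the adversary translates the input by $r$ along the normal.

## 5 Comparison with Earlier Proofs

The shortest earlier proofs establish Bobkov's inequality
$$I\Big(\int f\,d\gamma_n\Big)\le\int\sqrt{I(f)^2+|\nabla f|^2}\,d\gamma_n,\qquad I=\Phi'\circ\Phi^{-1},\tag{2}$$
for smooth $f$ with values in $[0,1]$. Table 1 lists what each route needs in order to reach Lemma 3.1. See Latała (2002) for the relations between the isoperimetric, Bobkov and Ehrhard inequalities.

*Table 1: Steps needed to bound the measure of an expansion.*

| Route | Main step | Passage to expansions |
|---|---|---|
| Spheres | Lévy's isoperimetric theorem | Let the dimension tend to infinity |
| Discrete cube | Prove (2) by a two-point inequality, tensorization and the central limit theorem | Approximate indicators, bound the boundary measure, integrate in $r$ |
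| Semigroup or martingale | Prove (2) by evolving its square root and signing a quadratic expression in the Hessian | Approximate indicators, bound the boundary measure, integrate in $r$ |
| Noise stability | Prove an inequality for correlated pairs | Let the correlation tend to one, bound the boundary measure, integrate in $r$ |
| Ehrhard's inequality | Compare three functions by a maximum principle or a game | Approximate indicators, take a limit of large balls |
| This paper | Check the identities (5) and (6) | Bounded convergence as $t\to1$ |

The saving has two sources. First, our martingale contains no gradient, so second derivatives enter only through the heat equation and there is no remainder to estimate. Second, the argument starts from the set itself and the given radius, so nothing has to be converted back into a statement about expansions. Like the earlier martingale proofs, and unlike the discrete and semigroup ones, it assumes familiarity with Itô's formula.

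## 6 Conclusion

The Generalized Gaussian Isoperimetric Inequality follows from one perturbation rule, for which one quantity is conserved on every path and another is conserved in expectation. The proof also matches the way the theorem is used in adversarial robustness: the expansion is large because an explicit adversary reaches the set.

## A Proofs of the Results in Section 3

### A.1 Proof of Lemma 3.1

*Proof Sketch.* We define a perturbation of length at most $r$, together with a $[0,1]$-valued martingale that starts at the claimed bound. The martingale tends to zero whenever $W_1$ lies outside the expansion. Its mean is therefore at most the measure of the expansion.

*Complete Proof.* For $0\le t<1$ and $x\in\mathbb R^n$, let
$$f(t,x)=\gamma_n\big(\{z:\ x+\sqrt{1-t}\,z\in\mathcal A\}\big),\qquad u=\Phi^{-1}(f).$$
The function $f$ is the convolution of $\mathbf 1_{\mathcal A}$ with the heat kernel, so it is smooth and $\partial_tf+\frac12\Delta f=0$. Both $\mathcal A$ and its complement have positive measure, so $0<f<1$ and $u$ is smooth as well. Substituting $f=\Phi(u)$ and using $\Phi''(y)=-y\Phi'(y)$ gives
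$$\partial_tu+\tfrac12\Delta u=\tfrac12\,u\,|\nabla u|^2.\tag{3}$$

**The perturbation.** For each Brownian path, solve the ordinary differential equations
$$\dot h_t=\rho_t\,g_t,\qquad \dot\rho_t=-\tfrac12\rho_t\,|g_t|^2,\qquad\text{where } g_t=\nabla u(t,W_t+h_t),\tag{4}$$
starting from $h_0=0\in\mathbb R^n$ and $\rho_0=r$. Since $\frac{d}{dt}\rho_t^2=-\rho_t^2|g_t|^2=-|\dot h_t|^2$, the maximal solution satisfies
$$\rho_t^2+\int_0^t|\dot h_s|^2\,ds=r^2.\tag{5}$$
Hence $|\rho_t|\le r$, and $|h_t|\le r$ by Cauchy–Schwarz. By Fact 2.1, the solution exists on all of $[0,1)$. It is adapted, because $(h_t,\rho_t)$ is a continuous function of $(W_s)_{s\le t}$.

**The martingale.** Put $U_t=u(t,W_t+h_t)$ and $Y_t=U_t+\rho_t$. By Itô's formula, (3) and (4),
$$dY_t=g_t^\top dW_t+\big(\tfrac12U_t+\rho_t-\tfrac12\rho_t\big)|g_t|^2\,dt=g_t^\top dW_t+\tfrac12Y_t|g_t|^2\,dt.$$
Using $\Phi''(y)=-y\Phi'(y)$ once more,
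$$d\Phi(Y_t)=\Phi'(Y_t)\,dY_t-\tfrac12Y_t\,\Phi'(Y_t)\,|g_t|^2\,dt=\Phi'(Y_t)\,g_t^\top dW_t.$$
Since $\Phi$ is bounded, for every $t<1$ we obtain
$$\mathbb E\,\Phi(Y_t)=\Phi(Y_0)=\Phi\big(\Phi^{-1}(\gamma_n(\mathcal A))+r\big).\tag{6}$$

**The endpoint.** Let $D$ be the event $W_1\notin\mathcal A_r^{(\ell_2)}$, and fix a path in $D$. As $\mathcal A$ is compact, $\operatorname{dist}(W_1,\mathcal A)=r+2\delta$ for some $\delta>0$. For $t$ close to $1$ we have $|W_t-W_1|\le\delta$, and $|h_t|\le r$ then gives $\operatorname{dist}(W_t+h_t,\mathcal A)\ge\delta$. Therefore
$$\Phi(U_t)=f(t,W_t+h_t)\le\gamma_n\big(\{z:\ \sqrt{1-t}\,|z|\ge\delta\}\big)\longrightarrow0\qquad(t\to1).$$
So $Y_t\le U_t+r\to-\infty$ on $D$. By (6) and bounded convergence,
$$\Phi\big(\Phi^{-1}(\gamma_n(\mathcal A))+r\big)\ \le\ \Pr[D^c]+\mathbb E\big[\Phi(Y_t)\mathbf 1_D\big]\ \longrightarrow\ \Pr[D^c]=\gamma_n\big(\mathcal A_r^{(\ell_2)}\big).\qquad\square$$

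### A.2 Proof of Theorem 3.2

*Proof.* We may assume $\nu(\mathcal E)>0$, since otherwise the right side of (1) is zero. Let $S=\Sigma^{1/2}$ and $r=\epsilon/\|S\|_p$. The affine bijection $T(z)=\theta+Sz$ carries $\gamma_n$ to $\nu$. Since $p\ge2$, every $h$ with $|h|\le r$ satisfies
$$\|Sh\|_p\le\|S\|_p\,\|h\|_p\le\|S\|_p\,|h|\le\epsilon.\tag{7}$$
Take a compact $\mathcal K\subseteq\mathcal E$ with $\nu(\mathcal K)>0$, and let $\mathcal A=T^{-1}(\mathcal K)$. By (7), the compact set $T(\mathcal A_r^{(\ell_2)})$ lies in $\mathcal E_\epsilon^{(\ell_p)}$. Lemma 3.1 gives
$$\nu\big(\mathcal E_\epsilon^{(\ell_p)}\big)\ge\gamma_n\big(\mathcal A_r^{(\ell_2)}\big)\ge\Phi\big(\Phi^{-1}(\nu(\mathcal K))+r\big).$$
By inner regularity we may let $\nu(\mathcal K)\uparrow\nu(\mathcal E)$, which proves (1). Only compact subsets of $\mathcal E_\epsilon^{(\ell_p)}$ were used, so the bound holds for its inner measure and no question of measurability arises. $\square$

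### A.3 Proof of Remark 3.3

*Proof.* With $r=\epsilon/\sigma$, the definition of $\sigma$ gives $\|Sh\|\le\epsilon$ whenever $|h|\le r$. This replaces (7), and the rest of Appendix A.2 is unchanged.

For equality, let $\|\cdot\|_*$ be the dual norm. Since $S$ is symmetric,
$$\sigma=\max_{|h|\le1}\ \max_{\|w\|_*\le1}w^\top Sh=\max_{\|w\|_*\le1}|Sw|.$$
Choose a maximizing $w$. Under $\nu$, the variable $w^\top(x-\theta)$ has law $\mathcal N(0,\sigma^2)$, so the half space $\{x:w^\top(x-\theta)\le\sigma a\}$ has measure $\Phi(a)$ for each $a\in\mathbb R$. Its $\epsilon$-expansion lies in $\{x:w^\top(x-\theta)\le\sigma a+\epsilon\}$, whose measure $\Phi(a+\epsilon/\sigma)$ equals the lower bound. $\square$
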